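# ON THE CONVERGENCE OF PHASE I - PHASE II METHODS FOR NONDIFFERENTIABLE OPTIMIZATION: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of Polak's theorem on the phase I - phase II method for minimizing a locally Lipschitz function on $\mathbb{R}^n$ under a locally Lipschitz inequality constraint. The theorem says that if the search directions come from convergent direction finding maps, and the constraint function has no infeasible stationary point, then every accumulation point of the iterates is feasible and satisfies the F. John condition. The proof tests a single point on a limit of the search rays, and requires neither a mean value theorem nor uniform descent estimates. It uses four of Polak's six axioms for exact line searches, and five for Armijo steps.

## 0. INTRODUCTION

### 0.1. The Convergence Theorem

Many engineering design problems, including those with a continuum of constraints, can be written as

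$$\min\{f(x)\mid \psi(x)\le 0\},\tag{0.1}$$

with $f,\psi:\mathbb{R}^n\to\mathbb{R}$ locally Lipschitz continuous. In [Pol.1], Polak developed an axiomatic theory of descent methods for (0.1). The search direction is obtained from the point of least norm in a convex set that enlarges the generalized gradients, and the size $\varepsilon$ of the enlargement is adjusted at each iteration.

The theory culminates in Theorem 6.4 of [Pol.1], which we take to be its main theorem. It concerns the combined phase I - phase II algorithm, restated below as Algorithm 2.1. Under Polak's axioms, and provided that $0\notin\partial\psi(x)$ whenever $\psi(x)\ge0$, it asserts that all accumulation points are feasible F. John points. We prove this theorem together with its unconstrained and phase II forms, Theorems 6.2 and 6.3 of [Pol.1].

### 0.2. Sources of the Simplification

The argument in [Pol.1] establishes a uniform decrease near each nonstationary point. It combines a uniform approximation of generalized gradients at pairs of nearby points (Lemma 6.1), a uniform lower bound on $\varepsilon$ (Lemmas 6.2 and 6.3), Lebourg's mean value theorem, and the chain of estimates (6.22). The argument is run for the unconstrained problem, adapted in two cases to phase II, and left to the reader for the combined algorithm.

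We do not estimate the decrease. Suppose that the least norm vectors stay away from zero along a subsequence converging to $\hat x$. Then any limit of the normalized directions is a descent direction *at the single point* $\hat x$, so the limiting ray contains a point better than $\hat x$. Nearby search rays then contain such points too. This is impossible, since the line search would overshoot the limiting value. The same argument serves both phases, and it remains only to pass to the limit in one convex combination.

### 0.3. Contents and Bibliographical Notes

Section 1 collects the elementary facts we need, and Section 2 contains the proof. Section 3 treats Armijo steps and the algorithms of Section 5 of [Pol.1]. It also shows that an intermediate result, Theorem 6.1 of [Pol.1], needs a stronger hypothesis than the one printed. We do not discuss the discretization scheme in Section 7 of [Pol.1]. All numbering refers to the revised 1985 memorandum, which we have not compared with the journal version.

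The algorithms and axioms are those of [Pol.1], which builds on [Pol.2, Pol.3]. The map $M$ of Section 1 appears in [Mif.1]. Passing to a limit of search directions is a classical device for smooth problems, used by Topkis and Veinott [Top.1] and in the analysis of gradient related methods [Bert.1]. Testing one fixed step at the accumulation point is Polak's own argument when the direction depends continuously on $x$ [Pol.1, Theorem 5.2].

The closest nonsmooth argument known to us is that of Li and Cui [Li.1, Proposition 2], who also prove descent at a limit point along limits of directions. They study a different, unconstrained algorithm. They require an iterated limit of the directions to give the least norm generalized gradient, and for least norm constructions they verify this through set convergence and continuity of projections. Our proof never identifies the limiting direction. Its contribution is the observation that Polak's approximation axiom can be applied to one fixed generalized gradient at a time, in both phases at once.

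## 1. PRELIMINARY RESULTS

Throughout, $f$ and $\psi$ are locally Lipschitz continuous. We write vectors in $\mathbb{R}^{n+1}$ as $\bar\xi=(\xi^0,\xi)$, and $x_i\xrightarrow{K}\hat x$ denotes convergence along an infinite set $K\subset\mathbb{N}$. As in [Pol.1], the theorems concern infinite sequences constructed by an algorithm, so the least norm points and step lengths that it calls for are understood to exist.

### 1.1. Generalized Gradients and Least Norm Points

We use two standard facts. First, if $g$ is locally Lipschitz, its Clarke generalized gradient $\partial g(x)$ is nonempty, convex and compact, and

$$\limsup_{t\downarrow0}\frac{g(x+tu)-g(x)}{t}\le\max_{\xi\in\partial g(x)}\langle\xi,u\rangle\qquad\forall\,u\in\mathbb{R}^n.\tag{1.1}$$

Indeed, the right side equals the generalized directional derivative [Cla.1, Proposition 2.1.2], which dominates the left side by definition.

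Second, if $-\bar h$ is the point of least norm in a convex set $C$, then

$$\langle\bar\xi,\bar h\rangle\le-\|\bar h\|^2\qquad\forall\,\bar\xi\in C.\tag{1.2}$$

This follows by differentiating the squared norm along the segment from $-\bar h$ to $\bar\xi$.

**Definition 1.1.** The function $f$ is *active* at $x$ if $\psi(x)\le0$, and $\psi$ is *active* at $x$ if $\psi(x)\ge0$. We denote by $M(x)$ the convex hull of the generalized gradients of the active functions:

$$M(x)\triangleq\begin{cases}\partial f(x)&\text{if }\psi(x)<0,\\ \operatorname{co}\{\partial f(x)\cup\partial\psi(x)\}&\text{if }\psi(x)=0,\\ \partial\psi(x)&\text{if }\psi(x)>0.\end{cases}$$

■

At a feasible point, $0\in M(x)$ is the F. John condition.

### 1.2. Step Length Rules

Let $x_{i+1}=x_i+\lambda_ih_i$. If $\psi(x_i)>0$, put $p_i=\psi$ and call every $\lambda\ge0$ *admissible*. If $\psi(x_i)\le0$, put $p_i=f$ and call $\lambda\ge0$ *admissible* when $\psi(x_i+\lambda h_i)\le0$. The rules of [Pol.1] are the following.

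*Exact rule.* The step $\lambda_i$ minimizes $p_i(x_i+\lambda h_i)$ over the admissible $\lambda$.

*Armijo rule.* Given fixed $\alpha,\beta\in(0,1)$ and numbers $\theta_i\ge0$, the step $\lambda_i$ is the largest admissible $\lambda\in\{1,\beta,\beta^2,\dots\}$ such that

$$p_i(x_i+\lambda h_i)-p_i(x_i)\le-\alpha\lambda\theta_i.\tag{1.3}$$

Both rules preserve feasibility. Hence $p_i$ is eventually a fixed function $p$. We have $p=\psi$ if no iterate is feasible, and $p=f$ otherwise. The values $p(x_i)$ are eventually nonincreasing. By continuity, every accumulation point $\hat x$ therefore satisfies

$$p\text{ is active at }\hat x,\qquad p(x_i)\ge p(\hat x)\ \text{ for all large }i.\tag{1.4}$$

## 2. PHASE I - PHASE II ALGORITHMS I: EXACT LINE SEARCHES

We begin with the descent argument, which is independent of the way the convex sets are built.

**Lemma 2.1.** Let $\{x_i\}$ be constructed with the exact rule, and let $x_i\xrightarrow{K}\hat x$. For $i\in K$, let $-\bar h_i=-(h_i^0,h_i)$ be the point of least norm in a convex set $C_i\subset\mathbb{R}^{n+1}$. Assume:

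**(L)** For each $g$ active at $\hat x$ and each $\xi\in\partial g(\hat x)$, there are $\bar\xi_i\in C_i$ with $\bar\xi_i\xrightarrow{K}(0,\xi)$.

Then $\bar h_i\xrightarrow{K}0$.

**Proof.** If not, we may shrink $K$ so that $\|\bar h_i\|\ge c>0$ and $\bar h_i/\|\bar h_i\|\xrightarrow{K}(u^0,u)$. For $g$ active at $\hat x$ and $\xi\in\partial g(\hat x)$, (L) and (1.2) give

$$\langle\xi,u\rangle=\lim_{i\in K}\frac{\langle\bar\xi_i,\bar h_i\rangle}{\|\bar h_i\|}\le-c.$$

By (1.1), we can fix a small $t>0$ such that $y=\hat x+tu$ satisfies

$$p(y)<p(\hat x),\qquad\text{and}\qquad\psi(y)<0\ \text{ if }p=f.$$

The second inequality comes from (1.1) when $\psi(\hat x)=0$, and from continuity when $\psi(\hat x)<0$.

The points $y_i=x_i+th_i/\|\bar h_i\|$ lie on the search rays and converge to $y$ along $K$. For large $i\in K$ they therefore correspond to admissible steps, and $p(x_{i+1})\le p(y_i)<p(\hat x)$. This contradicts (1.4). ■

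We now recall the axioms, with the lettering of [Pol.1, Definition 6.2].

**Definition 2.1.** Sets $G_\varepsilon g(x)\subset\mathbb{R}^n$, for $\varepsilon\ge0$ and $x\in\mathbb{R}^n$, form a family of *convergent direction finding maps* for a locally Lipschitz function $g$ if:

(a) $G_0g(x)=\partial g(x)$.

(b) $G_\varepsilon g(x)$ is nondecreasing in $\varepsilon$.

(c) $G_\varepsilon g(x)$ is convex.

(d) Each map $G_\varepsilon g(\cdot)$ is bounded on bounded sets.

(e) Every open set containing $G_0g(\hat x)$ contains $G_\varepsilon g(x)$ for all $(\varepsilon,x)$ near $(0,\hat x)$.

(f) For each $\hat x$ and $\varepsilon,\delta>0$, and for all $x$ in some neighborhood of $\hat x$, every point of $\partial g(\hat x)$ lies within $\delta$ of a point of $G_\varepsilon g(x)$. ■

Taking $x=\hat x$ in (f) shows that the sets are nonempty.

Fix such families for $f$ and $\psi$, and a continuous, strictly increasing $\gamma:[0,\infty)\to[0,\infty)$ with $\gamma(0)=0$. Put $r(x)\triangleq\gamma(\max\{0,\psi(x)\})$. Then $r$ is continuous and vanishes exactly on the feasible set. Define

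$$\bar G_\varepsilon(x)\triangleq\begin{cases}\{r(x)\}\times G_\varepsilon f(x)&\text{if }\psi(x)<-\varepsilon,\\[2pt] \operatorname{co}\big[(\{r(x)\}\times G_\varepsilon f(x))\cup(\{0\}\times G_\varepsilon\psi(x))\big]&\text{if }\psi(x)\ge-\varepsilon.\end{cases}\tag{2.1}$$

Let $-\bar h_\varepsilon(x)$ be the point of least norm in $\bar G_\varepsilon(x)$. For a fixed $\nu\in(0,1)$, let

$$E\triangleq\{0,1,\nu,\nu^2,\dots\},\qquad\varepsilon(x)\triangleq\max\{\varepsilon\in E\mid\|\bar h_\varepsilon(x)\|^2\ge\varepsilon\}.\tag{2.2}$$

**Algorithm 2.1** (Algorithm 6.3 of [Pol.1]).

*Data:* $x_0\in\mathbb{R}^n$. Start with $i=0$.

*Step 1:* Put $\varepsilon_i=\varepsilon(x_i)$ and $\bar h_i=(h_i^0,h_i)=\bar h_{\varepsilon_i}(x_i)$.

*Step 2:* Choose $\lambda_i$ by the exact rule.

*Step 3:* Put $x_{i+1}=x_i+\lambda_ih_i$, increase $i$ by one, and return to Step 1. ■

**Theorem 2.1.** Suppose that the families for $f$ and $\psi$ satisfy (a), (c), (e) and (f). If $\{x_i\}$ is constructed by Algorithm 2.1 and $x_i\xrightarrow{K}\hat x$, then $0\in M(\hat x)$.

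In particular, if $0\notin\partial\psi(x)$ whenever $\psi(x)>0$, then $\hat x$ is feasible and satisfies the F. John condition.

**Proof.** (i) *We show that $\varepsilon_i\xrightarrow{K}0$.* Otherwise, by the form of $E$, we may shrink $K$ so that $\varepsilon_i$ equals a constant $\varepsilon>0$ on $K$. Let $C_i=\bar G_\varepsilon(x_i)$.

- If $f$ is active at $\hat x$, then $r(x_i)\xrightarrow{K}0$, and $C_i\supset\{r(x_i)\}\times G_\varepsilon f(x_i)$.
- If $\psi$ is active at $\hat x$, then $C_i\supset\{0\}\times G_\varepsilon\psi(x_i)$ for large $i\in K$.

Thus (f) implies (L). Lemma 2.1 gives $\bar h_i\xrightarrow{K}0$, which contradicts $\|\bar h_i\|^2\ge\varepsilon$.

(ii) *We pass to the limit.* Let $\eta_i=\max\{\varepsilon_i/\nu,\nu^i\}$, so that $\eta_i\xrightarrow{K}0$. For large $i\in K$, the number $\eta_i$ belongs to $E$ and exceeds $\varepsilon_i$. Hence $\|\bar h_{\eta_i}(x_i)\|^2<\eta_i$ by (2.2). By (2.1) and (c), we can write

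$$-\bar h_{\eta_i}(x_i)=\mu_i\,(r(x_i),a_i)+(1-\mu_i)\,(0,b_i),$$

where $a_i\in G_{\eta_i}f(x_i)$, $b_i\in G_{\eta_i}\psi(x_i)$ and $\mu_i\in[0,1]$, with $\mu_i=1$ if $\psi(x_i)<-\eta_i$.

By (a) and (e), the distances of $a_i$ and $b_i$ from the compact sets $\partial f(\hat x)$ and $\partial\psi(\hat x)$ tend to zero along $K$. A subsequence of $(\mu_i,a_i,b_i)$ therefore converges to some $(\mu,a,b)\in[0,1]\times\partial f(\hat x)\times\partial\psi(\hat x)$, and

$$\mu\,r(\hat x)=0,\qquad\mu a+(1-\mu)b=0.$$

If $\psi(\hat x)>0$, the first equation gives $\mu=0$. If $\psi(\hat x)<0$, then $\mu_i=1$ for large $i\in K$, so $\mu=1$. In every case, the second equation shows that $0\in M(\hat x)$.

The last assertion follows because $M(x)=\partial\psi(x)$ at infeasible points. ■

**Remark 2.1.** Theorem 2.1 contains Theorem 6.4 of [Pol.1], since for feasible $\hat x$ the set $M(\hat x)$ is the set denoted there by $G_0^{f,\psi}(\hat x)$.

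If $x_0$ is feasible, then $r(x_i)=0$ for all $i$, the algorithm is the phase II method, and $\hat x$ is automatically feasible. This gives Theorem 6.3 of [Pol.1]. Its supplementary assertion $\varepsilon(\hat x)=0$ follows from (b), which yields $0\in\bar G_0(\hat x)\subset\bar G_\varepsilon(\hat x)$ for all $\varepsilon$.

Taking $\psi\equiv-2$ and $G_\varepsilon\psi\equiv\{0\}$ gives the unconstrained Theorem 6.2 of [Pol.1], for the cost $f$. ■

## 3. PHASE I - PHASE II ALGORITHMS II: VARIANTS

### 3.1. Armijo Steps

For the Armijo rule we repeat the argument without normalizing the directions.

**Lemma 3.1.** In the hypotheses of Lemma 2.1, replace the exact rule by the Armijo rule. Suppose also that $\{\bar h_i\}_{i\in K}$ is bounded and that $\theta_i\le\|\bar h_i\|^2$ for $i\in K$. Then $\theta_i\xrightarrow{K}0$.

**Proof.** If not, shrink $K$ so that $\bar h_i\xrightarrow{K}(h^0,h)$ and $\theta_i\xrightarrow{K}\theta>0$. By (L) and (1.2), $\langle\xi,h\rangle\le-\theta$ for every $g$ active at $\hat x$ and every $\xi\in\partial g(\hat x)$. Since $\alpha<1$, we can fix, as before, a small $t=\beta^k$ with

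$$p(\hat x+th)-p(\hat x)<-\alpha t\theta,\qquad\text{and}\qquad\psi(\hat x+th)<0\ \text{ if }p=f.$$

By continuity, $t$ is admissible and satisfies (1.3) for large $i\in K$. For these $i$ we have $\lambda_i\ge t$, and so

$$p(x_{i+1})\le p(x_i)-\alpha t\theta_i\xrightarrow{K}p(\hat x)-\alpha t\theta<p(\hat x).$$

This contradicts (1.4). ■

**Theorem 3.1.** If the families also satisfy (d), then Theorem 2.1 holds with the Armijo rule and $\theta_i=\varepsilon_i$ in Step 2.

**Proof.** In part (i) of the proof of Theorem 2.1, the vectors $\bar h_i$, $i\in K$, are bounded by (d). Lemma 3.1 then contradicts $\theta_i=\varepsilon>0$. Part (ii) does not involve the step length rule. ■

### 3.2. Augmented Maps

The other conceptual algorithms of [Pol.1] use a single set valued map in place of the family (2.1).

**Theorem 3.2.** Let $\bar G$ be an upper semicontinuous map from $\mathbb{R}^n$ to the nonempty compact convex subsets of $\mathbb{R}^{n+1}$. Suppose that for every $\hat x$:

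(i) $(0,\xi)\in\bar G(\hat x)$ if and only if $\xi\in M(\hat x)$.

(ii) For each $\xi\in M(\hat x)$, the distance from $(0,\xi)$ to $\bar G(x)$ tends to zero as $x\to\hat x$.

Let $\{x_i\}$ be constructed by taking for $-\bar h_i$ the point of least norm in $\bar G(x_i)$, and using either the exact rule or the Armijo rule with $\theta_i=\frac12\|\bar h_i\|^2$. Then $0\in M(\hat x)$ at every accumulation point $\hat x$. If $x_0$ is feasible, the hypotheses are needed only on the feasible set.

**Proof.** Let $x_i\xrightarrow{K}\hat x$. Hypothesis (ii) gives (L), and upper semicontinuity makes $\{\bar h_i\}_{i\in K}$ bounded. By Lemma 2.1 or Lemma 3.1, $\bar h_i\xrightarrow{K}0$. Upper semicontinuity gives $0\in\bar G(\hat x)$, and (i) gives $0\in M(\hat x)$. When $x_0$ is feasible, all the points $x_i$ and $\hat x$ are feasible. ■

For a continuous map, (ii) follows from (i). Theorem 3.2 therefore contains Theorems 5.2, 5.2b, 5.3 and 5.4 of [Pol.1]. For the last of these, we read the convexity requirement in Definition 5.3(a) of [Pol.1] as applying at infeasible points too.

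Theorem 6.1 of [Pol.1] is the unconstrained case with exact line searches, $\xi^0\ge0$ on $\bar G(x)$, and a weaker form of (ii) in which only the last $n$ coordinates are approximated. Its proof discards the term $-\xi_i^0h^0(x_i)$ in (6.7a) as nonpositive, although $h^0(x_i)\le0$. The following example, modeled on Wolfe's counterexample to steepest descent [Wol.1], shows that the weaker hypothesis is insufficient.

**Example 3.1.** Let $D=\{(a,b)\mid a^2+b^2/2\le1,\ a\ge1/2\}$, and consider the unconstrained minimization of the convex function $f(x)=\max_{\xi\in D}\langle\xi,x\rangle$ on $\mathbb{R}^2$. Let $B\supset D$ be the closed disc of radius 2 about the origin, and put

$$\bar G(x)=\operatorname{co}\big[(\{0\}\times\partial f(x))\cup(\{1\}\times B)\big].$$

This map is upper semicontinuous, has compact convex values on which $\xi^0\ge0$, and satisfies (i). Its projection on the last two coordinates is always $B$, which contains every generalized gradient of $f$. Thus it satisfies Definition 6.1 of [Pol.1].

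Let $z_i=3^{-i}(2,(-1)^i)$. For $x$ near $z_i$, the maximizer of $\langle\xi,x\rangle$ over the whole ellipse has $a>1/2$. Hence $f(x)=\sqrt{(x^1)^2+2(x^2)^2}$ there, and

$$q_i\triangleq\nabla f(z_i)=\tfrac{2}{\sqrt6}\,(1,(-1)^i).$$

The section of $\bar G(z_i)$ at height $s\in[0,1]$ is the disc with center $(1-s)q_i$ and radius $2s$. The least norm point is therefore $(s,\kappa q_i)$ for some $s$ and some $\kappa\ge0$. If $\kappa=0$, then (1.2) with $\bar\xi=(0,q_i)$ forces $s=0$, which is impossible since $q_i\ne0$. So the search direction at $z_i$ is a positive multiple of $-q_i$.

Now $z_{i+1}-z_i$ is also a positive multiple of $-q_i$, and $\langle q_{i+1},q_i\rangle=0$. By convexity, $z_{i+1}$ minimizes $f$ on the search ray. The algorithm can thus construct the sequence $\{z_i\}$, which converges to $0$, although $0\notin D=\partial f(0)$. ■

Theorem 3.2 supplies a corrected form of Theorem 6.1 of [Pol.1]. The axioms of Definition 2.1, and hence the main theorem, are not affected by this example.

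## 4. CONCLUSION

For locally Lipschitz problems in $\mathbb{R}^n$, the convergence of Polak's phase I - phase II method reduces to two passages to the limit. The approximation axiom (f) turns a limit of normalized search directions into a descent direction at the accumulation point, and so forces $\varepsilon_i$ to zero along the subsequence. The semicontinuity axiom (e) then produces the multipliers. The monotonicity axiom (b) is not needed for stationarity of accumulation points, and the boundedness axiom (d) is used only for Armijo steps.

## 5. REFERENCES

[Bert.1] Bertsekas, D. P., *Nonlinear Programming*, 2nd ed., Athena Scientific, Belmont, Mass., 1999.

[Cla.1] Clarke, F. H., *Optimization and Nonsmooth Analysis*, Wiley-Interscience, New York, 1983.

[Li.1] Li, H., and Y. Cui, "Subgradient regularization: a descent-oriented subgradient method for nonsmooth optimization", arXiv:2505.07143, 2025.

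[Mif.1] Mifflin, R., "An algorithm for constrained optimization with semismooth functions", *Math. of Oper. Res.*, Vol. 2, pp 191-207, 1977.

[Pol.1] Polak, E., "On the mathematical foundations of nondifferentiable optimization in engineering design", Memorandum UCB/ERL M85/17, University of California, Berkeley, revised October 1985. Journal version: *SIAM Review*, Vol. 29, pp 21-89, 1987.

[Pol.2] Polak, E., and D. Q. Mayne, "Algorithm models for nondifferentiable optimization", *SIAM J. Control and Optimization*, Vol. 23, No. 3, 1985.

[Pol.3] Polak, E., R. Trahan and D. Q. Mayne, "Combined phase I - phase II methods of feasible directions", *Mathematical Programming*, Vol. 17, No. 1, 1979.

[Top.1] Topkis, D. M., and A. F. Veinott, Jr., "On the convergence of some feasible direction algorithms for nonlinear programming", *SIAM J. Control*, Vol. 5, pp 268-279, 1967.

[Wol.1] Wolfe, P., "A method of conjugate subgradients for minimizing nondifferentiable functions", *Mathematical Programming Study* 3, pp 145-173, 1975.
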